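# Learning without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a decision maker who does not observe counterfactuals and always takes the action with the highest propensity. There is a fixed number of actions, and all start with the same propensity. Only the propensity of the chosen action changes, through a time-invariant function that is strictly increasing in that propensity and in the payoff. When payoffs are successes or failures and the function may be tuned to the horizon $T$, the smallest worst-case regret is of exact order $T^{2/3}/(\log T)^{1/3}$. Linear payoff assessment with an optimistic start attains it. For arbitrary payoffs in $[0,1]$ the exponent is still $2/3$, and no single such rule has sublinear regret in every environment. If instead the propensities of unchosen actions decay geometrically, one smooth monotone rule has regret $O(\sqrt{T\log T})$ at all horizons.

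*JEL Classification:* D83.

*Keywords:* Bandit Problems, Greedy Choice, Payoff Assessment, Regret, Reinforcement Learning.

## 1 Introduction

Consider a consumer who keeps one impression of each brand, buys the brand she currently likes best, and revises her impression of it after each purchase. She never experiments on purpose. She returns to a brand only when the others have disappointed her enough. This paper asks how well she can do if her way of revising impressions is designed as cleverly as possible.

The question comes from Mengel and Rivas (2010). They divide learning into an updating rule, which produces propensities, and a choice rule, which turns propensities into probabilities. In their section 6.2 they argue informally that the second step cannot be dropped, since an agent who updates monotonically and always takes her favorite action may be trapped at an inferior one. They point to Sarin and Vahid (1999), where this happens with linear updating. The argument does not say what nonlinear updating can achieve, or how large the loss must be.

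We answer both questions for a fixed number of actions with a common initial propensity. We keep the Monotonicity axiom of Mengel and Rivas. We also keep the conclusion of their Lemmas 1 and 2: only the chosen action is updated, on the basis of its own propensity and payoff. Propensities are real numbers of unlimited precision. The updating rule is the same in all periods, but it need not be continuous and it may be designed with the horizon $T$ in mind.

Our main result is that every such rule loses at least a constant multiple of
$$T^{2/3}/(\log T)^{1/3}$$
in some environment with payoffs in $\{0,1\}$. For these payoffs the bound is attained, up to a constant, by the rule of Sarin and Vahid with an optimistic start and a suitable step size. Hence no nonlinear design improves on the order of the linear one. For general payoffs in $[0,1]$ our upper and lower bounds differ by a factor $(\log T)^{2/3}$.

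To our knowledge, the best lower bound previously available for rules tuned to the horizon was the $\sqrt T$ bound that holds for all learning procedures (Auer, Cesa-Bianchi, Freund and Schapire, 2002). The closest recent work is Gore and Kalyanakrishnan (2026). They consider indices that depend only on an action's own history and are revised only when it is chosen, and show that such indices cannot have polylogarithmic regret in every environment. That obstacle disappears when the horizon is known. Ours does not, because it comes from the requirement that a single ordered number serve both as the memory of an action and as its rank.

We also determine when the argument of Mengel and Rivas is valid. A rule in our class that is not tuned to the horizon has linear regret in some environment with payoffs in $\{0,\frac12,1\}$, which confirms their claim for this class. However, once unchosen propensities decay geometrically, a single rule satisfying their Anonymity, Monotonicity and Differentiability axioms has regret $O(\sqrt{T\log T})$ for all payoff distributions on $[0,1]$.

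Section 2 sets up the model. Section 3 proves the lower bound and examines the role of the axioms. Section 4 treats efficiency and the optimality of the linear rule. Section 5 compares our results with other work, and section 6 concludes.

## 2 The Model

There are $n\ge2$ actions and periods $t=0,1,\dots,T-1$. An *environment* gives each action $i$ a payoff distribution on $[0,1]$ with mean $\mu_i$. Payoffs are independent across actions and plays. The environment is *binary* if all payoffs are $0$ (failure) or $1$ (success). The decision maker sees only the payoff of the action she takes.

Each action has a propensity $\theta_i^t$ in an interval $\Theta\subseteq\mathbb R$, and all actions start from the same $\theta^0$. We impose three axioms.

**Axiom 1 (Inertia).** *There is a measurable function $g:\Theta\times[0,1]\to\Theta$ such that, in every period,*
$$\theta_i^{t+1}=\begin{cases}g(\theta_i^t,\pi)&\text{if $i$ is chosen and pays $\pi$,}\\ \theta_i^t&\text{if $i$ is not chosen.}\end{cases}$$

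**Axiom 2 (Monotonicity).** *The function $g$ is strictly increasing in each argument.*

**Axiom 3 (Greedy Choice).** *The chosen action has the highest propensity.*

Ties may be broken in any way that depends on the observed history and on private randomization. Mengel and Rivas obtain Inertia from their Anonymity and Weak Sum axioms. We do not require Weak Sum itself.

Let $\Delta_i=\max_j\mu_j-\mu_i$ be the *gap* of action $i$, and let $N_i$ be the number of times it is chosen in the first $T$ periods. The *regret* is
$$R(T)=\sum_i\Delta_i\,E[N_i].$$
A procedure that is efficient in the sense of Mengel and Rivas chooses the best action with probability tending to one, so it has $R(T)=o(T)$.

It is convenient to draw the successive payoffs of each action in advance. Let $X^i_s$ be the propensity of action $i$ after $s$ plays, and let
$$\tau_i(z)=\inf\{s\ge0:X_s^i\le z\}.$$
The sequences $X^1,\dots,X^n$ are independent Markov chains. We say that a chain *reaches* $z$ when it takes a value at most $z$. Logarithms are natural unless a base is shown, and we make no effort to optimize constants.

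## 3 A Lower Bound for All Updating Rules

Throughout this section axioms 1–3 hold. Write $f_0=g(\cdot,0)$ and $f_1=g(\cdot,1)$. Let $z_0=\theta^0$ and $z_{j+1}=f_0(z_j)$, so that $z_j$ is the propensity after $j$ failures in a row.

The points $z_j$ form a ladder, which a worthless action descends at one rung per play. We shall see that telling apart two success probabilities at distance $\eta$ takes about $1/\eta$ rungs. There are about $1/\eta$ such pairs to tell apart, and each rung can serve only about $\log T$ of them. A precise rule therefore needs a long ladder, and a long ladder is expensive when an action is worthless.

Our first lemma turns statements about single actions into regret.

**Lemma 1.** *Suppose all actions other than action 1 have gap at least $\Delta$. For every $z$ and every $0\le m\le T/2$,*
$$R(T)\ge\Delta\,m\;P(\tau_1(z)\le T/2)\;P(\tau_2(z)\ge m).$$

*Proof.* The two events are independent. Suppose both occur. If $N_1\le T/2$, the other actions are chosen at least $m$ times. Otherwise $N_1>\tau_1(z)$, so action 1 is chosen in a period in which its propensity is at most $z$. By Greedy Choice the propensity of action 2 is then at most $z$ as well, and $N_2\ge\tau_2(z)\ge m$. □

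Next we dispose of rules under which a first failure does not lower the propensity.

**Lemma 2.** *If $z_1\ge z_0$, there is a binary environment with $R(T)\ge T/16$.*

*Proof.* By Monotonicity, a success takes a propensity from $z_0$ to strictly above $z_0$, where it remains forever. Some action is chosen first with probability at most $1/2$. Give it mean $3/4$ and give the others mean $1/2$. With probability at least $1/4$ an inferior action is chosen first and succeeds. It is then chosen in every period. □

From now on $z_1<z_0$, so the sequence $z_j$ is strictly decreasing. A chain cannot skip a rung on its way down, since $x>z_j$ implies $f_1(x)>f_0(x)>z_{j+1}$.

Fix $\varepsilon\in[1/T,1/4]$ and put $\beta=1-\varepsilon$. Consider one chain with success probability $\mu\in[1/3,2/3]$. As a device for the proof, we *stop* it independently with probability $\varepsilon$ before each step. Note that $\beta\mu$ and $\beta(1-\mu)$ are both at least $1/4$. Let
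$$q_\mu(x,z)=1-E\big[\beta^{\tau(z)}\mid X_0=x\big]$$
be the probability that the chain is stopped before it reaches $z$. This is zero for $x\le z$, while for $x>z$
$$q_\mu(x,z)=\varepsilon+\beta\mu\,q_\mu(f_1(x),z)+\beta(1-\mu)\,q_\mu(f_0(x),z).\tag{1}$$
Coupling the payoffs shows that $q_\mu(x,z)$ is nondecreasing in $x$ and in $\mu$. Together with the strong Markov property, this gives
$$q_\mu(x,z)\le q_\mu(x,y)+q_\mu(y,z)\qquad\text{for }y\ge z.\tag{2}$$
Define
$$a_j(\mu)=q_\mu(z_j,z_{j+1}),\qquad A_J(\mu)=\sum_{j<J}a_j(\mu).$$
The number $a_j(\mu)$ measures how strongly rung $j$ holds an action with mean $\mu$.

**Lemma 3.** *For $\mu\in[1/3,2/3]$, $j\ge0$ and $J\ge1$:*

*(i) $a_j(\mu)$ lies in $[\varepsilon,3/4]$ and is nondecreasing in $\mu$;*

*(ii) if $x>z_j$, then $q_\mu(x,z_j)\ge a_j(\mu)/3$;*

*(iii) if $x\le f_1(z_j)$, then $q_\mu(x,z_{j+1})\le4a_j(\mu)$;*

*(iv) $e^{-2A_J(\mu)}\le1-q_\mu(z_0,z_J)\le e^{-A_J(\mu)/4}$.*

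*Proof.* We drop $\mu$ from the notation. By (1),
$$a_j=\varepsilon+\beta\mu\,q(f_1(z_j),z_{j+1}).$$
This gives (i) and (iii). By (2), it also gives $a_j\le\varepsilon+\beta\mu\,q(f_1(z_j),z_j)+\beta\mu a_j$. Hence, for $x>z_j$,
$$q(x,z_j)\ge\varepsilon+\beta\mu\,q(f_1(z_j),z_j)\ge(1-\beta\mu)a_j\ge a_j/3,$$
which is (ii).

For (iv), start the chain at $z_0$. Let $h_j$ be the probability that it is stopped before reaching $z_{j+1}$, given that it reaches $z_j$. On first reaching $z_j$ it lies in $(z_{j+1},z_j]$, so $a_{j+1}/3\le h_j\le a_j$. Since also $h_0=a_0$, we have $h_0\ge(a_0+a_1)/4$. Therefore $A_J/4\le\sum_{j<J}h_j\le A_J$. Finally, $1-q(z_0,z_J)=\prod_{j<J}(1-h_j)$, and $e^{-2h}\le1-h\le e^{-h}$ on $[0,3/4]$. □

The next lemma is the core of the argument. It says that a rung cannot react strongly to a small change in $\mu$ unless the rungs above it react too.

**Lemma 4.** *Let $1/3\le\mu<\mu'\le2/3$ and $\eta=\mu'-\mu$. Let $0\le j\le J$ satisfy $\eta\,(J-j+\log T)\le1/500$. If $a_j(\mu')\le2a_j(\mu)$, then $a_J(\mu')\le50\,a_J(\mu)$.*

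*Proof.* Put $V(x)=q_{\mu'}(x,z_{J+1})$. Run the chain from $z_J$ with the *lower* success probability $\mu$. Call a period *live* if the chain has neither been stopped nor reached $z_{J+1}$. Let $M_s=V(X_s)$ in live periods. Afterwards let $M_s=1$ if the chain was stopped and $M_s=0$ if it reached $z_{J+1}$. Then $M_0=a_J(\mu')$ and $E[M_\infty]=a_J(\mu)$.

By (1), the expected decrease of $M$ in a live period at $x$ is
$$d(x)=\beta\eta\,[V(f_1(x))-V(f_0(x))]\ge0.$$
Thus $M$ is a bounded nonnegative supermartingale, and
$$M_0-a_J(\mu)=E\sum_{s\text{ live}}d(X_s).\tag{3}$$
Equation (1) also gives $V(x)-V(f_0(x))\ge\beta\mu'[V(f_1(x))-V(f_0(x))]$. Hence
$$d(x)\le3\eta\,[V(x)-V(f_0(x))].\tag{4}$$
We split the sum in (3) in two.

*Periods above $z_j$.* These form excursions. Each begins at some $x\in(z_j,f_1(z_j)]$. It ends either with the chain being stopped or at a point of $(z_{j+1},z_j]$, and in both cases $M\ge V(z_{j+1})$ at its end. By optional stopping, (2) and Lemma 3, the expected sum of $d$ over an excursion from $x$ is at most
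$$V(x)-V(z_{j+1})\le q_{\mu'}(x,z_{j+1})\le4a_j(\mu')\le8a_j(\mu)\le24\,q_\mu(x,z_j).$$
Here $q_\mu(x,z_j)$ is the probability that the chain is stopped during this excursion. The chain is stopped at most once, with total probability $a_J(\mu)$. So all excursions together contribute at most $24\,a_J(\mu)$ to (3).

*The other live periods.* These are spent in the cells $I_i=(z_{i+1},z_i]$ with $j\le i\le J$. Put $v_i=V(z_i)$. This sequence is nonincreasing and vanishes for $i>J$. For $y\in[v_{i+1},v_i]$, let $W_i(y)$ be the expected number of live periods with $X_s\in I_i$ and $V(X_s)\ge y$. We claim that
$$W_i(y)\,(y-v_{i+r})\le4^rM_0\qquad\text{for all }r\ge1.\tag{5}$$

We may assume $y>v_{i+r}$. With conditional probability at least $4^{-r}$, a period counted by $W_i(y)$ is followed by a run of failures, with no stop, that lasts $r$ steps or until $z_{J+1}$ is reached. Such a run takes $M$ from at least $y$ to at most $v_{i+r}$. It leaves $I_i$ at its first step, so different runs do not overlap. The expected number of downcrossings of $[v_{i+r},y]$ is therefore at least $4^{-r}W_i(y)$.

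On the other hand, the supermartingale $\min\{M_s,y\}$ has total expected decrease at most $M_0$. It loses at least $y-v_{i+r}$ in each completed downcrossing and cannot gain in an unfinished one. So the expected number of downcrossings is at most $M_0/(y-v_{i+r})$. This proves (5).

Average (5) with the weights $7\cdot8^{-r}$, which sum to one, and write
$$w_i=7\sum_{r\ge1}8^{-r}v_{i+r},\qquad b_i=v_i-w_i+\varepsilon.$$
We get $W_i(y)(y-w_i)\le7M_0$. Each live period ends in a stop with probability $\varepsilon$, so also $\varepsilon W_i(y)\le a_J(\mu)\le M_0$. Adding the two inequalities,
$$W_i(y)\le\frac{8M_0}{y-w_i+\varepsilon}.$$
Since $w_i=\frac78v_{i+1}+\frac18w_{i+1}$, we have $v_{i+1}-w_i+\varepsilon\ge b_{i+1}/8$. Since $w_{i+1}\le v_{i+2}$, every $x\in I_i$ satisfies
$$V(x)-V(f_0(x))\le V(x)-v_{i+2}\le(V(x)-v_{i+1})+b_{i+1}.$$
The expected sum of $V(X_s)-V(f_0(X_s))$ over the live periods in $I_i$ is therefore at most
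$$\int_{v_{i+1}}^{v_i}W_i(y)\,dy+b_{i+1}W_i(v_{i+1})\le8M_0\log\frac{8b_i}{b_{i+1}}+64M_0\le M_0\Big(81+8\log\frac{b_i}{b_{i+1}}\Big).$$
The logarithms telescope when we sum over $i=j,\dots,J$. As $b_j\le2$, $b_{J+1}=\varepsilon\ge1/T$ and $T\ge4$, the total is at most
$$M_0\,[81(J-j+1)+8\log(2T)]\le81M_0\,(J-j+\log T).$$
By (4) and the assumption on $\eta$, these periods contribute at most $M_0/2$ to (3).

Altogether, $M_0-a_J(\mu)\le24\,a_J(\mu)+M_0/2$, which is the claim. □

We can now state the lower bound.

**Proposition 1.** *There are absolute constants $c>0$ and $T_0$ with the following property. For every $n\ge2$, every $T\ge T_0$ and every procedure satisfying axioms 1–3, which may depend on $n$ and $T$, some binary environment has*
$$R(T)\ge c\,\frac{T^{2/3}}{(\log T)^{1/3}}.$$

*Proof.* By Lemma 2 we may assume $z_1<z_0$. Set
$$\varepsilon=\frac{402}{T},\quad D=\lceil(T\log T)^{1/3}\rceil,\quad\eta=\frac1{3D},\quad\ell=\Big\lfloor\frac D{400}\Big\rfloor,\quad L=\log_2T,\quad k=\Big\lfloor\frac{D\ell}{3L}\Big\rfloor.$$
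Both $k$ and $\eta T$ are of order $T^{2/3}/(\log T)^{1/3}$. For large $T$ we have $\varepsilon\le1/4$, $1\le k\le T/2$, $L\le D/2$ and $\eta(\ell+\log T)\le1/500$.

For any random time $\tau$ and any $m\ge0$,
$$P(\tau\le T/2)\ge E[\beta^\tau]-e^{-201},\qquad P(\tau\ge m)\ge1-E[\beta^\tau]-\varepsilon m.\tag{6}$$
Divide $[1/3,2/3]$ into $D$ intervals $[\mu,\mu']$ of length $\eta$. We distinguish two cases and then show that one of them must occur.

*Case 1: some interval has $A_k(\mu)<1$.* Give action 1 mean $\mu$ and let all other actions pay zero. Lemma 3(iv) and (6) give $P(\tau_1(z_k)\le T/2)\ge1/8$, while $\tau_2(z_k)=k$. By Lemma 1, $R(T)\ge k/24$.

If Case 1 fails, each interval has a smallest $J\le k$ with $A_J(\mu)\ge1$. By Lemma 3(i), $A_J(\mu)\le2$.

*Case 2: some interval has $a_i(\mu')\le50\,a_i(\mu)$ for all $i<J$.* Give action 1 mean $\mu'$ and the others mean $\mu$. Since $A_J(\mu')\le100$, Lemma 3(iv) and (6) give $P(\tau_1(z_J)\le T/2)\ge e^{-201}$. Since $1-e^{-1/4}\ge1/5$, they also give $P(\tau_2(z_J)\ge T/4020)\ge1/10$. By Lemma 1, $R(T)$ is at least an absolute constant times $\eta T$.

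Suppose neither case occurs. Then each interval has a rung $i<k$ with $a_i(\mu')>50\,a_i(\mu)$. Fix one such rung for each interval. Say that rung $j$ *doubles* on the interval if $a_j(\mu')>2a_j(\mu)$. By Lemma 4, every rung $j$ with $\max\{0,i-\ell\}\le j\le i$ doubles.

Each $a_j$ is nondecreasing with values in $[1/T,1]$, so each rung doubles on at most $L$ intervals. Applied to rung 0, this shows that at most $L$ intervals have $i<\ell$. On each of the others, of which there are at least $D/2$, at least $\ell$ of the first $k$ rungs double. Hence $D\ell/2\le kL$, which contradicts the definition of $k$. □

### 3.1 Discussion on the Axioms

Greedy Choice is not by itself responsible for the exponent $2/3$. Relaxing either of the other axioms brings the exponent down to $1/2$.

#### 3.1.1 Monotonicity

Without monotonicity in the propensity, one number can store both a count and a sum. The following example encodes a fixed-horizon version of the index of Auer, Cesa-Bianchi and Fischer (2002).

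**Example 1.** For $1\le m\le T$ and $0\le s\le m$, let
$$U(m,s)=\frac sm+\sqrt{\frac{2\log T}m}+\xi_{m,s},$$
where the numbers $\xi_{m,s}\in[0,1/T)$ are chosen to make all values distinct. Let $\theta^0=U(0,0)$ exceed them all. For $m<T$ and $\pi\in\{0,1\}$ put $f_\pi(U(m,s))=U(m+1,s+\pi)$. Extend these finitely many values to smooth positive functions $f_0<f_1$, and let $g=(1-\pi)f_0+\pi f_1$. This rule satisfies Inertia and is strictly increasing in the payoff.

Consider a binary environment. By Hoeffding's inequality, with probability at least $1-2n/T^3$ the average of the first $m$ payoffs of each action is within $\sqrt{2\log T/m}$ of its mean for all $m\le T$. On this event, Greedy Choice selects an action after $m\ge1$ plays only if its gap is at most $2\sqrt{2\log T/m}+1/T$. Summing over plays gives $R(T)=O(n+\sqrt{nT\log T})$.

#### 3.1.2 Inertia

Under the Weak Weighted Average axiom of Mengel and Rivas, the propensities of unchosen actions are discounted. This suggests the following alternative, with $\Theta=(0,\infty)$.

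**Axiom 1′ (Forgetting).** *The propensity of the chosen action is updated by $g$. Every other propensity is multiplied by a fixed $\delta\in(0,1)$.*

Any amount of forgetting removes the obstacle, even when the horizon is unknown. The proof is in the Appendix.

**Proposition 2.** *For every $n\ge2$ and $\delta\in(0,1)$ there are an initial propensity and a smooth function $g$ satisfying Monotonicity such that, under Forgetting and Greedy Choice,*
$$R(T)\le Cn^4\sqrt{T\log T}$$
*in every environment and for every $T\ge2$. Here $C$ is an absolute constant.*

The proof uses the common decay as a clock. It also shows that the same bound can be attained with unchosen propensities held fixed, provided $g$ may change from period to period.

## 4 Efficiency and Optimality

### 4.1 Efficiency

We return to axioms 1–3. If the procedure is fixed once and for all, three possible payoffs are enough to defeat it.

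**Proposition 3.** *For every procedure that satisfies axioms 1–3 and does not depend on $T$, some environment with payoffs in $\{0,\frac12,1\}$ has $\liminf_T R(T)/T>0$. In particular, no such procedure is efficient in all environments.*

*Proof.* By Lemma 2 we may assume $z_1<z_0$. Let $x_0=\theta^0$ and $x_{s+1}=g(x_s,\frac12)$.

Suppose there is $J$ with $x_s>z_J$ for all $s$. Let action 1 be binary with mean $3/4$, and let the others pay $\frac12$ for sure. Then $P(\tau_1(z_J)\le J)\ge4^{-J}$ and $\tau_2(z_J)=\infty$. Lemma 1 gives $R(T)\ge4^{-J}T/8$ for $T\ge2J$.

Otherwise the monotone sequence $x_s$ is strictly decreasing and passes every rung. Any $x\in[z_J,z_0]$, for any $J$, then lies in some $(x_{s+1},x_s]$, so $g(x,\frac12)\le x_{s+1}<x$. Let action 1 pay $0$ or $\frac12$ with equal probability, and let the others pay zero. A payoff of $\frac12$ never raises the propensity of action 1, so this action reaches $z_J$ no later than its $J$-th zero payoff. Thus $E[\tau_1(z_J)]\le2J$, while $\tau_2(z_J)=J$. With $J=\lfloor T/8\rfloor$, Markov's inequality and Lemma 1 give $R(T)\ge J/8$. □

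### 4.2 Optimality

The *linear rule* with step size $\alpha\in(0,1)$ is
$$g(\theta,\pi)=(1-\alpha)\theta+\alpha\pi,\qquad\theta^0=1.$$
It combines the updating of Sarin and Vahid (1999) with the optimistic initial values of Sutton and Barto (1998). We show that it matches Proposition 1.

Consider one action, with mean $\mu$ and variance $\sigma^2$. Extend its payoffs $\pi_1,\pi_2,\dots$ to an i.i.d. sequence indexed by all integers, and define the stationary process
$$Y_s=\sum_{r\ge0}\alpha(1-\alpha)^r\pi_{s-r}.$$
Then $0\le X_s-Y_s\le e^{-\alpha s}$. The squared weights sum to a number in $[\alpha/2,\alpha]$. By Hoeffding's inequality, for $y>0$,
$$P(Y_s\ge\mu+y)\le e^{-2y^2/\alpha},\qquad P(Y_s\le\mu-y)\le e^{-2y^2/\alpha}.\tag{7}$$

These bounds separate two actions whose gap is of order $\sqrt{\alpha\log T}$. The sharp rate requires separating gaps of order $\sqrt{\alpha/\log T}$. This is possible because choice is governed by the running minimum of a propensity, which fluctuates less than the propensity itself. Set
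$$\alpha=\frac{(\log T)^{1/3}}{T^{2/3}},\qquad\gamma=\frac{(T\log T)^{1/3}}{20},\qquad b=\Big\lceil\frac{\log T}\alpha\Big\rceil,\tag{8}$$
so that $\gamma^2\alpha=(\log T)/400$ and $\gamma\alpha\to0$. Let $G(z)=P(\tau(z)\le2b)$. Since $X_s\le Y_s+1/T$ for $s\ge b$, stationarity and a union bound give, for every integer $S\ge1$,
$$P\Big(\min_{0\le s<S}Y_s\le z-1/T\Big)\le\lceil S/b\rceil\,G(z).\tag{9}$$

**Lemma 5.** *Take the parameters (8), with $T$ larger than an absolute constant. If $G(z)\le T^{-1/4}$, then $G(z-3/\gamma)\le G(z)/2$.*

*Proof.* For $|x|\le1$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. As $\sigma^2\le1/4$, it follows that
$$e^{u^2\sigma^2/4}\le E\big[e^{u(\mu-\pi)}\big]\le e^{u^2\sigma^2}\qquad\text{for }0\le u\le1.\tag{10}$$
Put $z_*=\mu-\gamma\alpha\sigma^2$ and $Z=e^{8\gamma(\mu-Y_0)}$. Applying (10) to each term of $Y_0$ gives $E[Z]\ge e^{8\gamma^2\alpha\sigma^2}$ and $E[Z^2]\le e^{64\gamma^2\alpha}=T^{0.16}$. By the Paley–Zygmund inequality, $P(Z\ge E[Z]/2)\ge T^{-0.16}/4$. Hence, for large $T$,
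$$P(Y_0\le z_*+1/\gamma)\ge T^{-1/5}.$$

Let $H(x,y)$ be the probability that the linear chain started at $x\in\mathbb R$ reaches $y$ within $2b$ steps. It is nonincreasing in $x$. Raising the starting point by $1/\gamma$ raises the whole path by at most $1/\gamma$. Using (9), we obtain
$$H(z_*,z-3/\gamma)\le H(z_*+1/\gamma,z-2/\gamma)\le T^{1/5}P\Big(\min_{0\le s\le2b}Y_s\le z-2/\gamma\Big)\le3T^{1/5}G(z)\le3T^{-1/20}.$$

Now condition on $\tau(z)\le2b$. Since $G(z)<1$ we have $z<1$, so the chain lies above $z-\alpha$ at time $\tau(z)$. By (10), $e^{-\gamma X_s}$ is a supermartingale as long as $X_s\le z_*$. The chain therefore goes on to reach $z-3/\gamma$ without first exceeding $z_*$ with probability at most $e^{\gamma\alpha-3}\le e^{-2}$. The probability that it first exceeds $z_*$ and then reaches $z-3/\gamma$ in time is at most $H(z_*,z-3/\gamma)$. For large $T$ the two bounds sum to at most $1/2$. □

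**Proposition 4.** *There is an absolute constant $C$ such that, for all large $T$, the linear rule with Greedy Choice satisfies the following.*

*(a) With $\alpha=T^{-2/3}(\log T)^{1/3}$, every binary environment has $R(T)\le Cn\,T^{2/3}/(\log T)^{1/3}$.*

*(b) With $\alpha=T^{-2/3}(\log T)^{-1/3}$, every environment has $R(T)\le Cn\,T^{2/3}(\log T)^{1/3}$.*

*Proof.* Let action 1 be optimal, and fix an action $i$ with mean $\mu$ and gap $\Delta>0$. If $N_i>m\ge\tau_i(z)$, then $i$ is chosen at a propensity at most $z$, so action 1 has reached $z$ by then. Hence, for every $z$ and every integer $m\ge0$,
$$E[N_i]\le m+T\,P(\tau_i(z)>m)+T\,P(\tau_1(z)<T).\tag{11}$$

*Large gaps.* Let $\alpha$ and the environment be arbitrary, and suppose $\Delta\ge4\sqrt{\alpha\log T}$. Take $z=\mu+\Delta/2$ and $m=\lceil\alpha^{-1}\log(4/\Delta)\rceil$, so that $X_m^i\le Y_m^i+\Delta/4$. By (7), the two probabilities in (11) are at most $T^{-2}$ and $T^{-7}$. Therefore
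$$\Delta\,E[N_i]\le2/\alpha+2.\tag{12}$$
All actions with smaller gaps together contribute at most $4T\sqrt{\alpha\log T}$. This proves (b).

*Small gaps.* For (a), take the parameters (8) and put $u=\gamma\Delta$. Both $1/\alpha$ and $T/\gamma$ have the required order. If $u<1$, then $\Delta E[N_i]\le T/\gamma$. If $u\ge(\log T)/5$, then (12) applies. It remains to treat $1\le u<(\log T)/5$.

Let $G$ refer to action $i$. It is the distribution function of $\min_{s\le2b}X^i_s$. Put
$$p=2bu^2/T,\qquad z=\min\{y:G(y)\ge p\},\qquad m=2b\lceil u/p\rceil.$$
For large $T$ we have $p\le T^{-1/4}$, and hence $m\le2T/u$. The propensity never exceeds its initial value. So in each stretch of $2b$ plays, action $i$ reaches $z$ with conditional probability at least $p$, and
$$P(\tau_i(z)>m)\le e^{-u}.$$

Write each payoff of action 1 as the sum of two binary variables with means $\mu$ and $\Delta$, the pairs being independent across plays. Correspondingly $Y^1=Y'+Y''$, where $Y'$ has the same law as $Y^i$. The variable $Y''_s/\alpha$ is a sum of independent terms in $[0,1]$, and its mean is $\Delta/\alpha\ge1/(\gamma\alpha)$. Chernoff's bound gives
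$$P(Y_s''\le\Delta/2)\le e^{-\Delta/(8\alpha)}\le T^{-2}$$
for large $T$. Since $X^1\ge Y^1$, (9) yields
$$P(\tau_1(z)<T)\le\frac1T+\frac{2T}b\,G\Big(z-\frac\Delta2+\frac1T\Big).$$
We have $\Delta/2-1/T>\Delta/3$, and $G<p$ to the left of $z$. Applying Lemma 5 a total of $\lfloor u/9\rfloor$ times bounds the last value of $G$ by $p\,2^{-\lfloor u/9\rfloor}$. Substituting in (11),
$$\Delta\,E[N_i]\le1+\frac T\gamma\Big(2+ue^{-u}+4u^3\,2^{-\lfloor u/9\rfloor}\Big).$$
The bracket is bounded uniformly in $u$. Summing over $i$ proves (a). □

Propositions 1 and 4(a) together show that, for fixed $n$,
$$\inf_{\text{axioms 1–3}}\ \ \sup_{\text{binary environments}}R(T)\ \asymp\ \frac{T^{2/3}}{(\log T)^{1/3}}.$$

## 5 Relation to Other Procedures and Further Discussion

### 5.1 Payoff Assessment

Sarin and Vahid (1999) show that the linear rule with a fixed step size and sufficiently high initial assessments leads to maxmin choices in the long run. Denrell and March (2001) study the related bias against risky actions. That an optimistic start can replace deliberate exploration is a familiar idea (Sutton and Barto, 1998; Even-Dar and Mansour, 2001), and Proposition 4(b) is a routine quantitative version of it. What we add is the sharper rate in part (a), and the fact that no other rule satisfying axioms 1–3 improves on its order.

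### 5.2 Further Comparison with Literature

Proposition 1 resembles results on learning with finite memory. Cover and Hellman (1970) study bandit problems with finitely many memory states. Leighton and Rivest (1986) show that estimating a probability to precision $\eta$ requires on the order of $1/\eta^2$ states. The rungs of our ladder play a similar role. However, our decision maker has a continuum of states, and Example 1 shows that counting them cannot give the result. Lemma 4 takes the place of that count: it shows that Monotonicity limits what can be gained from the states between two rungs.

The idea that a clock can make up for a poor memory, which underlies Proposition 2, goes back to Cover (1968). The exponent $2/3$ also arises with switching costs against an adversary (Dekel, Ding, Koren and Peres, 2014), and when actions arrive in a stream and cannot be revisited (Wang, 2023). Neither restriction is present here.

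## 6 Conclusions

We have measured the cost of merging updating and choice in the framework of Mengel and Rivas. Under Inertia and Monotonicity, with binary payoffs, a fixed number of actions and a known horizon, the optimal worst-case regret of a greedy decision maker is of order $T^{2/3}/(\log T)^{1/3}$. Linear updating attains it. Geometric forgetting lowers the exponent to $1/2$ and removes the need to know the horizon.

For general payoffs in $[0,1]$ we have determined the exponent under axioms 1–3, but not the logarithmic factor. It lies between $(\log T)^{-1/3}$ and $(\log T)^{1/3}$.

## 7 Appendix

### 7.1 Proof of Proposition 2

**Step 1: forgetting provides a clock.** A *scheme* gives each action a score $y_i$, initially zero. In period $t$ an action with the highest score is chosen, and its score becomes $\kappa_ty_i+\lambda_t\pi+\rho_t$. The other scores do not change. The coefficients are deterministic, with $\kappa_t,\lambda_t>0$. All scores in period $t$ lie in a compact interval $K_t$ determined by the earlier coefficients.

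Every scheme can be realized under Forgetting. Let $\psi:\mathbb R\to(1,\delta^{-1/2})$ be an increasing smooth diffeomorphism. The bands $B_t=[\delta^t,\delta^{t-1/2}]$ are disjoint, and $B_{t+1}$ lies below $B_t$. Choose a smooth $\phi_t:(0,\infty)\to\mathbb R$ with positive derivative such that $\phi_t(\delta^t\psi(y))=y$ for $y\in K_t$. Put
$$g_t(\theta,\pi)=\delta^{t+1}\psi\big(\kappa_t\phi_t(\theta)+\lambda_t\pi+\rho_t\big).$$
This function is smooth, strictly increasing in both arguments, and takes values in $B_{t+1}$. In particular, $g_t>g_{t+1}$.

Let $g=g_t$ on $B_t$, and let $g=g_0$ above $B_0$. Between $B_{t+1}$ and $B_t$ let $g=\chi g_t+(1-\chi)g_{t+1}$, where $\chi(\theta)$ increases smoothly from $0$ to $1$ and has all derivatives zero at both ends. Then $g$ is smooth and satisfies Monotonicity. Starting from $\theta^0=\psi(0)$, induction gives $\theta_i^t=\delta^t\psi(y_i^t)$ for all $i$ and $t$. So propensities and scores rank the actions in the same way, and it suffices to construct a scheme.

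**Step 2: blocks.** Fix a length $m$, an offset $\rho$ and a tolerance in $(0,1]$. We can choose the coefficients of $m$ consecutive periods, beginning at $t$, with two properties. The action chosen in period $t$ is chosen in all $m$ periods. Its final score is within the tolerance of $\rho$ plus the average of its $m$ payoffs.

To do so, take $\lambda=1/m$ throughout. In the first period take $\kappa_t$ so small that $|\kappa_ty|$ is within the tolerance on $K_t$, and afterwards take $\kappa=1$. Add a constant $Q>1+\max K_t$ in the first period and add $\rho-Q$ in the last. We call these $m$ periods a *block*.

**Step 3: the schedule.** Divide time into epochs of lengths $S=2,4,8,\dots$. Whatever is in progress at the end of an epoch is abandoned.

If an epoch begins at $t$, fix $c<\min K_t-4$. Start with $n$ blocks of length 1, offset $c+2$ and tolerance 1. Each moves a score into $[c+1,c+4]$, below all scores not yet moved, so each action is chosen once. Call $y_i-c-\mu_i$ the *slack* of action $i$. All slacks are now nonnegative.

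Let $r_j=(4n)^{-j}$. For $j\ge1$ and $1\le h\le n$, let $(j,h)$ denote a block with length $m_j=\lceil4r_j^{-2}\log S\rceil$, offset $c+3hr_j$ and tolerance $r_j/2$. We call $j$ its *level*. Let $\mathcal P_0$ be the empty sequence, and define
$$\mathcal P_j=\mathcal P_{j-1},\,(j,1),\ \mathcal P_{j-1},\,(j,2),\ \dots,\ \mathcal P_{j-1},\,(j,n).$$
Each $\mathcal P_j$ is an initial segment of the next. The rest of the epoch follows the resulting infinite sequence.

By Hoeffding's inequality, the average payoff in a completed block of level $j$ is within $r_j/2$ of the mean of the action played, except with probability $2S^{-2}$. There are at most $S$ blocks, so these exceptions add at most 2 to the regret of the epoch. Assume that none occurs. Then block $(j,h)$ leaves its action with slack in
$$[(3h-1)r_j,\ (3h+1)r_j].\tag{13}$$
Between blocks all slacks are therefore nonnegative. Comparing with an optimal action, we see that the gap of any action with the highest score is at most its slack.

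**Step 4: long blocks go to good actions.** We claim that, at the end of each copy of $\mathcal P_j$, any action with the highest score has gap at most $4nr_j$. This is trivial for $j=0$. For $j\ge1$, mark an action once it has completed a block of level $j$ in this copy.

Suppose a marked action begins a later block of the copy, and consider the first time this happens. The action still has the slack left by some block $(j,h)$. Its gap is therefore at most $(3h+1)r_j\le4nr_j$. By (13), every remaining block of the copy leaves it with strictly larger slack than that: at least $(3h+2)r_j$ if the block has level $j$, and at least $2r_{j-1}=8nr_j$ otherwise. So this action plays all the remaining blocks and ends as the unique leader.

If no marked action begins a later block, the $n$ blocks of level $j$ are played by $n$ different actions, none of which is played again in the copy. All slacks are then at most $4nr_j$ at its end. This proves the claim.

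**Step 5: regret.** Every block of level $j$ directly follows a copy of $\mathcal P_{j-1}$. By Step 4 it costs at most $4nr_{j-1}m_j=O(n^2(4n)^j\log S)$.

Let $J$ be the highest level begun in the epoch, if there is one. If $J\ge2$, then $m_{J-1}\le S$, and so $(4n)^J\le4n\sqrt{S/\log S}$. This inequality also holds for $J=1$. Apart from the $n$ opening blocks, all blocks begun belong to $\mathcal P_J$, which contains $n^{J-j+1}$ blocks of level $j$. The regret of the epoch is thus at most
$$n+2+O\Big(n^2\log S\sum_{j=1}^Jn^{J-j+1}(4n)^j\Big)=O\big(n^4\sqrt{S\log S}\big).$$
The epochs that begin before period $T$ have lengths at most $2T$. Summing over them completes the proof. □
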